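\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.57cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}[section]
\def\R{\mathbb R}\def\Z{\mathbb Z}\def\P{\mathbb P}\def\E{\mathbb E}
\def\N{\mathcal N}\def\BSS{\mathcal{BSS}}\def\eps{\varepsilon}
\def\Kol{\operatorname{Kol}}\def\1{\mathbf 1}

\begin{document}
\title{The Local Fractional Bootstrap When the Sampling Frequency Is Chosen from the Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tests on the roughness of a Brownian semistationary process are usually run at several sampling frequencies. We ask whether an auxiliary fractional Brownian motion, resampled in the same way as the data, gives correct critical values for the largest of the test statistics. It does not reproduce their joint law, because the correlation between neighboring frequencies depends on the volatility. We prove that the law of the maximum is nevertheless asymptotically free of the volatility for every growing set of large sample sizes, with leverage allowed. For a band of sampling steps we give a complete answer: the bootstrap is valid for all volatility processes if and only if the difference between the highest and the lowest frequency has no finite positive limit point. In a wide scan of a record of length $m$, the most significant step is $m^{1/2+o(1)}$, and for roughness index above $-1/4$ the maximum has an explicit Gumbel limit.
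\end{abstract}

\section{Introduction}

The roughness of a continuous process describes its behavior at vanishing time scales, but in practice it is measured at a scale picked by the analyst. A flexible model for such measurements is the Brownian semistationary ($\BSS$) process of Barndorff-Nielsen and Schmiegel (2009),
\begin{equation}\label{bss}
X_t=\int_{-\infty}^t g(t-s)\sigma_s\,dW_s ,
\end{equation}
where $g(x)$ behaves like $x^\alpha$ near zero and $\sigma$ is a stochastic volatility process. The index $\alpha\in(-\frac12,\frac12)$ can be estimated by the change-of-frequency (COF) method. Its asymptotic theory is due to Lang and Roueff (2001) in the Gaussian case, and to Barndorff-Nielsen, Corcuera and Podolskij (2013) and Corcuera et al.\ (2013) for $\BSS$ processes. Bennedsen, Hounyo, Lunde and Pakkanen (2016), henceforth BHLP, calibrate the COF test of
\[H_0:\alpha=\alpha_0\]
by simulating a fractional Brownian motion (fBm) with Hurst index $\alpha_0+\frac12$. They prove that this \emph{local fractional bootstrap} is valid at one prescribed frequency.

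Both applications in BHLP use several frequencies. Futures prices are tested at steps from 2 to 15 minutes, and turbulence data at rates from 1 to 200 Hz. In the second case the hypothesis itself, Kolmogorov's scaling law, concerns a whole band of scales. Plots of a statistic against the sampling step are standard more generally (Andersen et al., 2000). Now, the bootstrap of BHLP generates a \emph{path}, and a path can be resampled at every frequency. Does it calibrate the largest test statistic, and so protect an analyst who picks the frequency after seeing the data?

There is a reason to doubt it. Two grids with $n$ and $n+1$ steps are aligned near the ends of the sample and interlaced in the middle. The correlation between the two statistics therefore depends on \emph{when} the volatility is high. Studentization does not remove this dependence, and an fBm cannot imitate it.

The contribution of this paper is to determine when this defect matters. Theorem \ref{th:univ} shows that it disappears from the law of the maximum over any growing set of large sample sizes, whatever the arithmetic structure of the set and however slowly it grows. Theorem \ref{th:band} gives a necessary and sufficient condition for validity over a band of sampling steps. Theorem \ref{th:gumbel} finds the size, the location and, for $\alpha>-\frac14$, the limit law of the maximum over a wide band.

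The closest general results we know are the Gaussian approximations for maxima of Chernozhukov, Chetverikov and Kato (2013) and Koike (2019a), and the mixed normal version in Koike (2019b). They compare vectors whose covariance matrices are uniformly close. We use Koike (2019a) as a first step, but here the covariances of the data and of the bootstrap stay apart. The second step adapts the normal comparison method of Berman (1964), with unequal levels as in H\"usler (1983). We split each statistic into its average over shifts of the grid and a remainder. Such averages are familiar from Zhang, Mykland and A\"it-Sahalia (2005), and the effect of a common component on a Gaussian maximum from Mittal and Ylvisaker (1975). Resampling a maximum to control multiplicity goes back at least to Westfall and Young (1993).

Section \ref{sec:setup} gives the assumptions and recalls the COF test. Section \ref{sec:boot} contains the results and the algorithm, and Section \ref{sec:concl} concludes. Kernel computations and proofs are in Appendices \ref{app:kernel} and \ref{app:proofs}.

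\section{Setup, assumptions, and review of existing results}\label{sec:setup}

We write $\|\cdot\|_q$ for the norm of $L^q(\P)$, $\bar\Phi$ for the standard normal tail, and $\Kol(Y,Y')=\sup_x|\P(Y\le x)-\P(Y'\le x)|$. A star marks bootstrap quantities. All results are stated under $H_0$, and $H=\alpha+\frac12$.

\subsection{$\BSS$ setup and assumptions}

In \eqref{bss}, $W$ is a two-sided Brownian motion for a filtration $(\mathcal F_t)$, and $\sigma$ is progressively measurable. The process is observed on $[0,1]$.

\begin{description}
\item[Assumption 1.] $g(x)=x^\alpha L_g(x)$ with $L_g\in C^2([0,\infty))$ and $L_g(0)\ne0$. Moreover, $g,g',g''\in L^2((1,\infty))$.
\item[Assumption 2.] The process $\sigma$ is positive and continuous on $[0,1]$. There is $\gamma>0$ such that, for every $q\ge2$, $\sup_{t\le1}\|\sigma_t\|_q<\infty$ and the following hold.
\item[(i)] $\|\sigma_t-\sigma_s\|_q\le C_q|t-s|^\gamma$ for $s,t\in[0,1]$.
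\item[(ii)] $\big\|\nu^{-1}\sum_{i=0}^{\lfloor\nu\rfloor-1}\sigma^2_{(i+u)/\nu}-\int_0^1\sigma_t^2dt\big\|_q\le C_q\nu^{-1/2-\gamma}$ for $\nu\ge1$ and $u\in[0,1]$.
\item[(iii)] For each integer $R\ge1$ there is a step process $\sigma^R$, not depending on $q$, with $\sup_{0<t\le1}\|\sigma_t-\sigma^R_t\|_q\le C_qR^{-\gamma}$. Its value on $I_b=(b/R,(b+1)/R]$ is measurable with respect to $\mathcal F_0$ and $(W_{j/R}-W_0)_{1\le j\le b}$.
\end{description}

\begin{remark}
Assumption 1 is more restrictive than slow variation of $L_g$, but it covers the gamma kernel $x^\alpha e^{-x}$. Conditions (i) and (ii) hold when $\sigma$ has H\"older exponent above $\frac12$, as BHLP assume. They also hold when $\sigma$ is an It\^o process whose coefficients have bounded moments of all orders. Noise independent of $W$ may be included in $\mathcal F_0$, so without leverage (iii) follows from (i). With leverage, (iii) says that $\sigma$ can be simulated at some polynomial strong rate. An example is the one-factor design of BHLP, where $\log\sigma$ is an Ornstein--Uhlenbeck process correlated with $W$.
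\end{remark}

\subsection{Power variations and the COF test}

For a real frequency $\nu\ge4$ and a lag $v\in\{1,2\}$, put
\[
V_\nu(p,v)=\sum_{i=2v}^{\lfloor\nu\rfloor}\big|X_{i/\nu}-2X_{(i-v)/\nu}+X_{(i-2v)/\nu}\big|^p,\qquad
\hat\alpha_\nu=\frac12\log_2\frac{V_\nu(2,2)}{V_\nu(2,1)}-\frac12 .
\]
This is the COF estimator with power two, the case implemented by BHLP. Second differences of an fBm have the correlation function
\[
\rho(u)=\frac{-|u-2|^{2H}+4|u-1|^{2H}-6|u|^{2H}+4|u+1|^{2H}-|u+2|^{2H}}{2(4-2^{2H})},\qquad u\in\R .
\]
Let $K_0(u)=\rho(u/2)-\rho(u)$ and $\lambda=2\sum_{j\in\Z}K_0(j)^2$. The test statistic is
\[
T(\nu)=\frac{2\log(2)\,V_\nu(2,1)\,(\hat\alpha_\nu-\alpha_0)}{\sqrt{\lambda V_\nu(4,1)/3}},
\]
with $T(\nu)=0$ if this is undefined. The constant $\lambda$ is $(-1,1)\Lambda_2(-1,1)^T$ in the notation of BHLP; see \eqref{gram} below. Under their conditions, Corcuera et al.\ (2013) show that $T(\nu)$ is asymptotically standard normal, and BHLP add the case $\alpha=0$.

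\section{The local fractional bootstrap across frequencies}\label{sec:boot}

For a finite set $\N$ of frequencies, define
\[M(\N)=\max_{\nu\in\N}|T(\nu)| .\]
Let $M^*(\N)$ be the same quantity computed from one path of an fBm with Hurst index $\alpha_0+\frac12$. BHLP center and studentize their bootstrap statistic slightly differently. In both versions its law does not depend on the data. We call the bootstrap \emph{valid} along a sequence $(\N_m)$ if
\[\Kol\big(M(\N_m),M^*(\N_m)\big)\to0 .\]

To describe the law of the maximum, set
\[
c_0^2=\frac{\int_\R K_0(u)^2du}{\sum_{j\in\Z}K_0(j)^2},\qquad c_1^2=1-c_0^2,\qquad
r(h)=\frac{e^{h/2}\int_0^\infty K_0(u)K_0(e^hu)\,du}{\int_0^\infty K_0(u)^2du}.
\]
Appendix \ref{app:kernel} shows that $c_0,c_1\in(0,1)$. Let $S$ be a centered stationary Gaussian process with covariance $r$. Let $(\xi_\nu)$ be independent standard normal variables, independent of $S$, and put
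\[\widetilde M(\N)=\max_{\nu\in\N}|c_0S(\log\nu)+c_1\xi_\nu| .\]
A set is \emph{separated} if its points are at distance at least one from each other. A \emph{net} of $\N$ is a separated subset that is maximal under inclusion.

\begin{theorem}\label{th:univ}
Suppose that Assumptions 1 and 2 hold. Let $\N_m$ be finite sets with $\min\N_m\to\infty$, and let $\N_m'$ be nets of cardinality $d_m\to\infty$. Assume that either
\begin{description}
\item[(a)] each $\N_m$ is separated, or
\item[(b)] $\max\N_m/\min\N_m\le d_m^{\,a}$ for some constant $a$.
\end{description}
Then $\Kol\big(M(\N_m),\widetilde M(\N'_m)\big)\to0$, and the bootstrap is valid.
\end{theorem}

Case (a) covers arbitrary sets of integer sample sizes. The theorem implies that the test which compares $M$ with the $1-\tau$ quantile $q^*$ of $M^*$ has asymptotic size $\tau$. Consequently $\limsup\P(|T(\hat\nu)|>q^*)\le\tau$ for every data-dependent choice $\hat\nu\in\N_m$.

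Next consider a record $X_0,X_{1/m},\dots,X_1$. Keeping every $k$-th observation gives the frequency $m/k$. A \emph{band} and its width are
\begin{equation}\label{band}
\N_m=\{m/k:\ k_m^-\le k\le k_m^+\},\qquad D_m=\frac m{k_m^-}-\frac m{k_m^+},
\end{equation}
where $k$ and $k_m^\pm$ are positive integers and $m/k_m^+\to\infty$.

\begin{theorem}\label{th:band}
Suppose that Assumption 1 holds, and let $\N_m$ be a band.
\begin{description}
\item[(i)] If $(D_m)$ has no limit point in $(0,\infty)$, the bootstrap is valid for every $\sigma$ satisfying Assumption 2.
\item[(ii)] If $(D_m)$ has such a limit point, then for each level $\tau\in(0,1)$ there is a deterministic, smooth, positive $\sigma$ for which the size of the bootstrap test has a limit point below $\tau$. If moreover $k_m^+=k_m^-+1$, there is another such $\sigma$ for which the size has a limit point above $\tau$.
\end{description}
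\end{theorem}

Thus the bootstrap fails for the two steps $\lfloor\sqrt m\rfloor$ and $\lfloor\sqrt m\rfloor+1$, and is valid for a wide band around them. Yet $\sqrt m$ is, to logarithmic order, where a wide band attains its maximum.

\begin{theorem}\label{th:gumbel}
Suppose that Assumptions 1 and 2 hold. Let $\N_m$ be a band with $k_m^-\le m^{1/2-\delta}$ and $k_m^+\ge m^{1/2+\delta}$ for some $\delta>0$, and let $\hat k_m$ maximize $|T(m/k)|$ over the band.
\begin{description}
\item[(i)] In probability, $M(\N_m)/\sqrt{\log m}\to c_1$ and $\log\hat k_m/\log m\to\frac12$.
\item[(ii)] If $\alpha>-\frac14$, then $\mu=-r''(0)$ is finite and, for $z\in\R$,
\[
\P\Big(M(\N_m)\le c_1\sqrt{\log m}+c_0\Big(u_m+\frac z{u_m}\Big)\Big)\to e^{-e^{-z}},\qquad
u_m^2=\log\frac{4c_0^2\mu\log m}{\pi^2c_1^2\log\log m}.
\]
\end{description}
\end{theorem}

\begin{example}
For $\alpha=0$ we have $c_0^2=\frac47$, $c_1^2=\frac37$ and $\mu=\frac{39}4$. If all steps $k\le m/\log m$ are scanned, the Bonferroni critical value is asymptotically too large by the factor $\sqrt{14/3}\approx2.16$. By \eqref{narrow} below, the limiting conditional correlation at frequencies $n$ and $n+1$ is
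\[1-\frac{18}7\cdot\frac{\int_0^1t(1-t)\sigma_t^4dt}{\int_0^1\sigma_t^4dt}.\]
It can take any value in $(\frac5{14},1)$, whereas the bootstrap always uses $\frac47$.
\end{example}

\subsection{Bootstrap implementation}

\begin{description}
\item[1.] Fix $\alpha_0$, a level $\tau$ and a set of steps. Compute $T(m/k)$ for each step $k$.
\item[2.] Simulate one fBm with Hurst index $\alpha_0+\frac12$ on the grid $\{i/m\}$. Compute the same statistics from it and store their largest absolute value.
\item[3.] Repeat step 2 many times, and let $q^*$ be the $1-\tau$ quantile of the stored values.
\item[4.] Reject $H_0$ if $|T(m/k)|>q^*$ for some step $k$.
\end{description}

\section{Conclusion}\label{sec:concl}

An fBm has the wrong dependence across sampling frequencies, but it gives the right law for the maximum over any growing separated set and over any band whose width tends to zero or infinity. The results are asymptotic and concern the power two. We have not studied finite samples, other powers, or general sets that satisfy neither (a) nor (b) of Theorem \ref{th:univ}.

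{\small
\section*{References}
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Andersen, T. G., T. Bollerslev, F. X. Diebold and P. Labys (2000). Great realizations. \emph{Risk} 13.
\item Barndorff-Nielsen, O. E., J. M. Corcuera and M. Podolskij (2013). Limit theorems for functionals of higher order differences of Brownian semi-stationary processes. In \emph{Prokhorov and Contemporary Probability Theory}. Springer.
\item Barndorff-Nielsen, O. E. and J. Schmiegel (2009). Brownian semistationary processes and volatility/intermittency. In \emph{Advanced Financial Modelling}. De Gruyter.
\item Bennedsen, M., U. Hounyo, A. Lunde and M. S. Pakkanen (2016). The local fractional bootstrap. arXiv:1605.00868.
\item Berman, S. M. (1964). Limit theorems for the maximum term in stationary sequences. \emph{Ann. Math. Statist.} 35.
\item Chernozhukov, V., D. Chetverikov and K. Kato (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. \emph{Ann. Statist.} 41.
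\item Chernozhukov, V., D. Chetverikov and K. Kato (2017). Detailed proof of Nazarov's inequality. arXiv:1711.10696.
\item Corcuera, J. M., E. Hedevang, M. S. Pakkanen and M. Podolskij (2013). Asymptotic theory for Brownian semi-stationary processes with application to turbulence. \emph{Stochastic Process. Appl.} 123.
\item H\"usler, J. (1983). Asymptotic approximation of crossing probabilities of random sequences. \emph{Z. Wahrsch. Verw. Gebiete} 63.
\item Koike, Y. (2019a). Gaussian approximation of maxima of Wiener functionals and its application to high-frequency data. \emph{Ann. Statist.} 47. arXiv:1709.00353.
\item Koike, Y. (2019b). Mixed-normal limit theorems for multiple Skorohod integrals in high-dimensions, with application to realized covariance. \emph{Electron. J. Stat.} 13.
\item Lang, G. and F. Roueff (2001). Semi-parametric estimation of the H\"older exponent of a stationary Gaussian process with minimax rates. \emph{Stat. Inference Stoch. Process.} 4.
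\item Leadbetter, M. R., G. Lindgren and H. Rootz\'en (1983). \emph{Extremes and Related Properties of Random Sequences and Processes}. Springer.
\item Mittal, Y. and D. Ylvisaker (1975). Limit distributions for the maxima of stationary Gaussian processes. \emph{Stochastic Process. Appl.} 3.
\item Westfall, P. H. and S. S. Young (1993). \emph{Resampling-Based Multiple Testing}. Wiley.
\item Zhang, L., P. A. Mykland and Y. A\"it-Sahalia (2005). A tale of two time scales. \emph{J. Amer. Statist. Assoc.} 100.
\end{list}}

\appendix
\section{Expressions for the kernel and the constants}\label{app:kernel}

Write $x_+^\alpha=x^\alpha\1_{\{x>0\}}$. Let $h_v(x)=x_+^\alpha-2(x-v)_+^\alpha+(x-2v)_+^\alpha$ and $e_v=h_v/\|h_v\|_{L^2}$. Then $\|h_2\|_{L^2}=2^H\|h_1\|_{L^2}$, and $|e_v(x)|\le Cx^{\alpha-2}$ for $x\ge5$. Put $\rho_{vv'}(u)=\int e_v(x)e_{v'}(x+u)dx$. The moving average representation of the fBm gives $\rho_{vv}(u)=\rho(u/v)$. Define
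\begin{equation}\label{K}
K(x,y)=\sum_{i\in\Z}\big\{e_2(i-x)e_2(i-y)-e_1(i-x)e_1(i-y)\big\}.
\end{equation}
This kernel is symmetric, and $K(x+1,y+1)=K(x,y)$. Let $\|\cdot\|_*$ be the norm of $L^2([0,1]\times\R)$. For functions with this periodicity, the norm is invariant under translations and under interchange of the variables.

\begin{lemma}\label{lem:K}
\begin{description}
\item[(i)] $K$ defines a bounded operator on $L^2(\R)$. For $z,z'\in\R$ and $j\ge0$,
\[\|K(\cdot+z,\cdot+z')-K\|_*\le C(|z|+|z'|)^H,\qquad\|K\1_{\{|x-y|>j\}}\|_*\le C/(1+j).\]
\item[(ii)] $\int_0^1K(x-u,x)dx=K_0(u)$ and $\langle K,K(\cdot+u,\cdot+u)\rangle_*=\sum_jK_0(j+u)^2$.
\item[(iii)] $K(x,y)$ is not almost everywhere equal to $K_0(x-y)$.
\end{description}
\end{lemma}

\begin{proof}
(i) The Gram matrices $(\rho_{vv}(i-j))$ have summable rows, which gives boundedness. By Minkowski's inequality,
\[\Big\|\sum_ie_v(i-x)f(i-y)\Big\|_*\le\|f\|_{L^2}\sum_j\|e_v\1_{(j,j+1]}\|_{L^2}\le C\|f\|_{L^2}.\]
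By symmetry it suffices to shift the second variable and to consider $y<x-j$. So take $f=e_v(\cdot-z)-e_v$, whose squared norm is $2-2\rho(z/v)\le C|z|^{2H}$, and then $f=|e_v|\1_{(j,\infty)}$.

(ii) The first identity follows by unfolding the sum. Unfolding also gives
\begin{equation}\label{gram}
\langle K,K(\cdot+u,\cdot+u)\rangle_*=\sum_j(\rho_{22}^2+\rho_{11}^2-\rho_{12}^2-\rho_{21}^2)(j+u).
\end{equation}
We have $e_2=2^{-H}\{e_1+2e_1(\cdot-1)+e_1(\cdot-2)\}$. Let $\vartheta$ be the transfer function of this filter, and $f$ the Fourier transform of $j\mapsto\rho_{11}(j+u)$. By Parseval's identity, \eqref{gram} and $\sum_j(\rho_{22}-\rho_{11})^2(j+u)$ both equal the mean of $|f|^2(|\vartheta|^2-1)^2$.

(iii) Otherwise, by continuity, equality would hold whenever $x,y\notin\Z$. Take $y=\frac72$, so that only $i\ge4$ contributes to \eqref{K}. Near $x=0$, $K(x,\frac72)$ is a nonzero multiple of $(-x)_+^\alpha$, coming from $e_2(4-x)e_2(\frac12)$, plus a $C^1$ function. But $K_0(x-\frac72)$ is smooth there.
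\end{proof}

On $(\R/\Z)\times\R_+$ define
\[\psi(x,u)=2\lambda^{-1/2}K(x-u,x)=\sum_j\psi_j(u)e^{2\pi\mathrm ijx},\qquad\psi^\circ=\psi-\psi_0 .\]
By Lemma \ref{lem:K}, $\psi_0=2\lambda^{-1/2}K_0$, and the $L^2$ norms are $\|\psi\|=1$, $\|\psi_0\|=c_0>0$ and $\|\psi^\circ\|=c_1>0$. Also
\begin{equation}\label{chi}
\chi(y):=\sum_j\|\psi_j\|^2e^{2\pi\mathrm ijy}=\frac{\sum_jK_0(j+y)^2}{\sum_jK_0(j)^2}\ge0,\qquad1-\chi(y)\le C|y|^{2H}.
\end{equation}
For an integer $J\ge1$, convolve $2\lambda^{-1/2}K(x-u,x)$ with the Fej\'er kernel of degree $J$ in $x$ and a mollifier of width $1/J$ in $u$. Then cut off smoothly to $|u|\le J$. By Lemma \ref{lem:K}(i) and the Cauchy--Schwarz inequality, the resulting function $\psi^J$ satisfies
\begin{equation}\label{smooth}
\|\psi-\psi^J\|\le CJ^{-H},\qquad|\psi^J|+|\nabla\psi^J|\le CJ^2 .
\end{equation}
In particular, $\sum_{|j|>J}\|\psi_j\|^2\le CJ^{-2H}$.

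Next let $\phi(t)=e^{t/2}K_0(e^t)/\|K_0\|_{L^2(\R_+)}$. Then $r(h)=\int\phi(t)\phi(t+h)dt$, so $S$ is a Brownian moving average with kernel $\phi$. The function $K_0$ is a linear combination of the functions $|u-j|^{2H}$, $|j|\le4$. At infinity, $K_0=O(u^{2H-4})$ and $K_0'=O(u^{2H-5})$. Hence $|\phi(t)|\le Ce^{-|t|/2}$, and $|\phi(t+h)-\phi(t)|\le C|h|^He^{-|t|/2}$ for $|h|\le1$. Therefore
\begin{equation}\label{S}
|r(h)|\le C(1+|h|)e^{-|h|/2},\qquad1-r(h)\le C|h|^{2H}.
\end{equation}
If $H>\frac14$, then $\phi'\in L^2$ and
\[\mu=\int\phi'^2=\frac{\int_0^\infty u^2K_0'(u)^2du}{\int_0^\infty K_0(u)^2du}-\frac14 .\]
For $\alpha=0$, $K_0$ interpolates linearly the values $0,\frac34,-\frac12,-\frac14,0$ at $0,\dots,4$ and vanishes beyond. This gives $\lambda=\frac72$, $c_0^2=\frac47$, $\mu=\frac{39}4$, and $\chi(y)=1-\frac{18}7y(1-y)$ on $[0,1]$.

\section{Proofs}\label{app:proofs}

The positive constants $C$ and $\eps$ may change from line to line. The proofs involve only increments of $X$ and never use $g\in L^2((1,\infty))$. They therefore apply to the fBm, with $g(x)=x^\alpha$ and $\sigma=1$. We use the following known results.

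\begin{description}
\item[(F1)] Let $F_1,\dots,F_d$, $d\ge2$, be double Wiener--It\^o integrals, and let $Z$ be a centered Gaussian vector with unit variances. With $\kappa_4$ the fourth cumulant,
\[\Kol(\max|F_i|,\max|Z_i|)\le C(\log d)^{2/3}\Big(\max_{i,j}|\E F_iF_j-\E Z_iZ_j|+\log d\,\max_i\kappa_4(F_i)^{1/2}\Big)^{1/3}\]
(Koike, 2019a, Corollary 2.1 and Lemma 2.2). For $F=I_2(f)$, diagonalization gives $\kappa_4(F)\le24\|f\|_{\rm op}^2\E F^2$ and $\P(|F|>x)\le2\exp\{-x^2/[C(\E F^2+x\|f\|_{\rm op})]\}$.
\item[(F2)] If $Y_1,\dots,Y_d$ are jointly Gaussian, with arbitrary means and variances at least $\underline\sigma^2$, then $\P(x<\max Y_i\le x+h)\le h(\sqrt{2\log d}+2)/\underline\sigma$. This is Nazarov's inequality (Chernozhukov et al., 2017).
\item[(F3)] Suppose that $r(h)=1-\mu h^2/2+o(h^2)$ at zero and $r(h)\log h\to0$ at infinity. Put $\Lambda=t\sqrt\mu\,e^{-u^2/2}/\pi$. Then $\P(\sup_{[0,t]}|S|>u)\le2\bar\Phi(u)+\Lambda$. If $t,u\to\infty$ and $\Lambda\to\Lambda_0$, then $\P(\sup_{[0,t]}|S|\le u)\to e^{-\Lambda_0}$ (Leadbetter et al., 1983, Chapters 7, 8 and 11).
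\end{description}
By \emph{chaining} we mean Dudley's entropy bound combined with Borell's inequality. For instance, \eqref{S} and chaining show that on an interval of length $O(\ell)$, with probability tending to one as $\ell\to\infty$,
\begin{equation}\label{goodS}
\sup|S|\le2\sqrt{\log\ell},\qquad|S(t)-S(t')|\le1/\ell\quad\text{whenever }|t-t'|\le\ell^{-2/H}.
\end{equation}

\subsection{A Gaussian field indexed by the frequency}

Fix a positive $\theta$-H\"older function $w$ on $[0,1]$ with $\int w^2=1$. In this subsection $C$ may depend on $w$, while exponents depend only on $H$ and $\theta$. Put $\omega(y)=\int_0^1w(t)^2e^{2\pi\mathrm iyt}dt$. Then $|\omega(y)|\le C|y|^{-\theta}$, and $\sup_{|y|\ge D}|\omega(y)|<1$ for each $D>0$.

For $\varphi\in L^2((\R/\Z)\times\R_+)$ and $\nu\ge1$, define $\varphi^{[\nu]}(t,u)=w(t)\sqrt\nu\,\varphi(\nu t,\nu u)$ on $[0,1]\times\R_+$. Then $\|\varphi\|/C\le\|\varphi^{[\nu]}\|\le C\|\varphi\|$. Truncating the Fourier series by \eqref{smooth} gives, uniformly in $\nu$ and $\nu'$,
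\begin{equation}\label{cov}
\langle\psi^{[\nu]},\psi^{[\nu']}\rangle=\sum_{|j|,|l|\le J}\beta_{jl}\,\omega(j\nu-l\nu')+O(J^{-H}),\qquad
\beta_{jl}=\sqrt{\nu\nu'}\int_0^\infty\psi_j(\nu u)\overline{\psi_l(\nu'u)}\,du .
\end{equation}
If either $\psi$ is replaced by $\psi_0$ or $\psi^\circ$, the same formula holds with the corresponding index restricted to be zero or nonzero. The numbers $\beta_{jl}$ do not depend on $w$. They satisfy $\beta_{00}=c_0^2r(\log(\nu'/\nu))$ and $|\beta_{jl}|\le\|\psi_j\|\|\psi_l\|$, so that $\sum_{|j|,|l|\le J}|\beta_{jl}|\le2J+1$.

Let $A_w$ be a centered Gaussian process, independent of $S$, whose covariance $r_w(\nu,\nu')$ is the inner product of the unit vectors $\psi^{\circ[\nu]}/\|\psi^{\circ[\nu]}\|$ and $\psi^{\circ[\nu']}/\|\psi^{\circ[\nu']}\|$. Set
\[Z_w(\nu)=c_0S(\log\nu)+c_1A_w(\nu),\qquad M_w(\N)=\max_{\nu\in\N}|Z_w(\nu)| .\]

\begin{lemma}\label{lem:field}
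\begin{description}
\item[(i)] $\E Z_w(\nu)Z_w(\nu')=\langle\psi^{[\nu]},\psi^{[\nu']}\rangle+O(N^{-\eps})$ for $\nu,\nu'\ge N$.
\item[(ii)] $\|A_w(\nu)-A_w(\nu')\|_2\le C|\nu-\nu'|^\eps$.
\item[(iii)] There is $p<\infty$ such that $\#\{\nu'\in\N:|r_w(\nu,\nu')|>\eta\}\le C\eta^{-p}$ for all separated $\N$, all $\nu$ and all $\eta\in(0,1)$.
\item[(iv)] There are $\bar r<1$ and $\nu_0$ such that $|r_w(\nu,\nu')|\le\bar r$ whenever $\nu_0\le\nu\le\nu'-1$.
\end{description}
\end{lemma}

\begin{proof}
(i) By \eqref{cov}, both $\langle\psi_0^{[\nu]},\psi^{\circ[\nu']}\rangle$ and $\|\psi^{\circ[\nu]}\|^2-c_1^2$ are $O(J^{-H}+JN^{-\theta})$. Take $J=\lceil N^{\theta/2}\rceil$.

(ii) Let $\varphi$ be $\psi^J$ minus its mean in $x$. By \eqref{smooth}, $\partial_\nu\varphi^{[\nu]}$ is bounded by $C\sqrt\nu J^3$ and vanishes for $u>J/\nu$. Hence $\|\psi^{\circ[\nu]}-\psi^{\circ[\nu']}\|\le C(J^{-H}+J^4|\nu-\nu'|)$. Optimize over $J$.

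(iii) Take $J=\lceil C\eta^{-1/H}\rceil$ with $C$ large. If $|r_w(\nu,\nu')|>\eta$, then \eqref{cov} yields $0<|j|,|l|\le J$ with $|\omega(j\nu-l\nu')|\ge\eta/(CJ)$. So $\nu'$ lies in one of $4J^2$ intervals of length at most $C(J/\eta)^{1/\theta}$.

(iv) Suppose that $|r_w(\nu,\nu')|\to1$ along a sequence with $\nu\to\infty$ and $\nu'\ge\nu+1$. Passing to a subsequence, assume that $\nu'/\nu\to\varrho\in[1,\infty]$ and that every $j\nu-l\nu'$ has a limit $y_{jl}\in[-\infty,\infty]$. Call nonzero indices $j,l$ matched if $y_{jl}$ is finite. This forces $\varrho<\infty$ and $j=\varrho l$, so the matching is one-to-one. By \eqref{cov},
\[c_1^2\le\sum_{j,l\ \rm matched}\|\psi_j\|\|\psi_l\||\omega(y_{jl})| .\]
If $\varrho=1$, matched pairs have $j=l$ and $|y_{jj}|\ge1$, so the sum is less than $c_1^2$. If $\varrho>1$, let $j_0$ be the least positive index with $\psi_{j_0}\ne0$. A partner $l$ of $j=j_0$ has $0<l<j_0$, so this term vanishes. By the Cauchy--Schwarz inequality the sum is at most $c_1(c_1^2-\|\psi_{j_0}\|^2)^{1/2}<c_1^2$. Both cases are impossible.
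\end{proof}

\subsection{From the data to the Gaussian field}

Now let $w=\sigma^2/\|\sigma^2\|_{L^2[0,1]}$, which is almost surely H\"older continuous with a fixed exponent. Conditionally on $w$, let $Z_w$ be as above.

\begin{proposition}\label{prop:red}
Suppose that Assumptions 1 and 2 hold. Fix $a>1$ and let $N\to\infty$ through the integers.
\begin{description}
\item[(i)] $\Kol(M(\N),M_w(\N))\to0$ uniformly over sets $\N\subset[N,\infty)$ with at most $N^a$ points.
\item[(ii)] There is an integer $a'$ such that, almost surely for large $N$, the oscillation of $T$ is at most $1/N$ on every cell $[jN^{-a'},(j+1)N^{-a'})$ that meets $[N,N^a]$.
\item[(iii)] There is a nonrandom $C_0$ such that, almost surely, $|T(\nu)|\le C_0\sqrt{\log\nu}$ for all large $\nu$.
\end{description}
\end{proposition}

\begin{proof}
By scale invariance take $L_g(0)=1$. Let $\nu\ge N$, $n=\lfloor\nu\rfloor$ and $R=\lceil N^{1/4}\rceil$. Write $Y\approx Y'$ if $\|Y-Y'\|_q\le C_qN^{-\eps}$ for all $q$, uniformly in $\nu\ge N$, with $\eps$ independent of $q$. Two applications of the Burkholder and Minkowski inequalities give, for deterministic $f$ and adapted $\zeta,\zeta'$,
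\begin{equation}\label{bdg}
\Big\|\iint_{s<t}f(s,t)\,\zeta_sdW_s\,\zeta'_tdW_t\Big\|_q\le C_q\|f\|_{L^2}\sup_s\|\zeta_s\|_{2q}\sup_t\|\zeta'_t\|_{2q}.
\end{equation}
Define
\[P_p=\frac{\nu^{pH-1}V_\nu(p,1)}{\|h_1\|_{L^2}^p},\qquad
Q=\nu^{2H-1/2}\Big(\frac{V_\nu(2,2)}{\|h_2\|_{L^2}^2}-\frac{V_\nu(2,1)}{\|h_1\|_{L^2}^2}\Big).\]
Then
\begin{equation}\label{TQ}
T(\nu)=\frac{\sqrt\nu\,P_2\log\{1+Q/(\sqrt\nu P_2)\}}{\sqrt{\lambda P_4/3}} .
\end{equation}

\emph{Step 1: the power kernel.} The function $g_1=g-x_+^\alpha$ satisfies $|g_1^{(j)}(x)|\le Cx^{\alpha+1-j}$ on $(0,1]$ for $j\le2$, and $g_1''\in L^2((1,\infty))$. Its second differences with step $v/\nu$ thus have $L^2$ norm $O(\nu^{-\alpha-3/2})$. So the $i$-th second difference of $X$ at lag $v$, multiplied by $\nu^H/\|h_v\|_{L^2}$, differs by $O(1/\nu)$ in $L^q$ from
\[U_v(i)=\sqrt\nu\int e_v(i-\nu s)\sigma_sdW_s .\]
Hence $Q\approx\nu^{-1/2}\sum_{i=1}^n\{U_2(i)^2-U_1(i)^2\}$ and $P_p\approx\nu^{-1}\sum_{i=1}^nU_1(i)^p$ for $p=2,4$.

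\emph{Step 2: the denominators.} Let $U^0(i)$ be $U_1(i)$ with $\sigma=1$. For $i/\nu\in I_b$, splitting the integrals at $b/R$ gives
\[\|U_1(i)-\sigma^R_{i/\nu}U^0(i)\|_q\le C_q\{R^{-\gamma}+(1+i-\nu b/R)^{-1}\}.\]
The standard Gaussian sequence $U^0$ has summable correlations. By hypercontractivity, the centered sum of $U^0(i)^p$ over one block is $O(\sqrt{\nu/R})$ in $L^q$. Summing over the blocks gives $P_2\approx\int_0^1\sigma^2$ and $P_4\approx3\int_0^1\sigma^4$.

\emph{Step 3: the numerator.} Let $K_n$ be the sum \eqref{K} restricted to $1\le i\le n$. By It\^o's formula,
\[Q\approx2\sqrt\nu\iint_{s<t}K_n(\nu s,\nu t)\,\sigma_sdW_s\,\sigma_tdW_t+\sqrt\nu\int K_n(\nu t,\nu t)\sigma_t^2dt .\]
We replace $K_n(x,y)$ by $K(x,y)\1_{\{0<y<\nu\}}$. On the strip $\{x<y,\ l-1\le y<l\}$ only the terms $i=l+j$ with $j\ge0$ contribute. The $L^2$ norm of such a term on the strip, and its $L^1$ norm on the corresponding part of the diagonal, are at most
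\[\sum_v\|e_v\1_{(j,j+1]}\|_{L^2}\|e_v\1_{(j,\infty)}\|_{L^2}\le C(1+j)^{-5/2}.\]
The replacement affects only terms with $j\ge\min(|l-1|,|l-n-1|)$. Summing over $j$ and $l$, the total change is $O(1)$ in both norms. After rescaling, it changes $Q$ by $O(\nu^{-1/2})$ in $L^q$.

The function $K(u,u)$ is periodic and integrable, with mean $K_0(0)=0$. Integrating Assumption 2(ii) against it shows that the diagonal term is $\approx0$. In the double integral, the pairs $(s,t)$ that do not lie in a common block carry a squared $L^2$ norm of at most
\begin{equation}\label{off}
C\frac R\nu\sum_{j\ge0}\|K\1_{\{|x-y|>j\}}\|_*^2\le C\frac R\nu .
\end{equation}
By \eqref{bdg} we may remove these pairs and then replace $\sigma$ by $\sigma^R$. Writing $\sigma_b^R$ for the value on $I_b$, we obtain
\[Q\approx\sum_b(\sigma_b^R)^2I_2^W(f_b),\qquad f_b(s,t)=\sqrt\nu K(\nu s,\nu t)\1_{I_b\times I_b}(s,t).\]
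By Lemma \ref{lem:K}(i), $\|f_b\|_{\rm op}\le C\nu^{-1/2}$.

\emph{Step 4: removing leverage.} On an extension of the probability space, let $W'$ have the same Brownian bridges as $W$ on the blocks, but fresh independent increments across them. Then $W'$ is a Brownian motion independent of the $\sigma$-field $\mathcal H_N$ generated by $\mathcal F_0$ and $(W_{b/R}-W_0)_{b\le R}$. The process $\sigma^R$ is $\mathcal H_N$-measurable.

Let $\Pi$ be the projection of $L^2(I_b)$ onto the functions with mean zero. Then $I_2^W(\Pi f_b\Pi)=I_2^{W'}(\Pi f_b\Pi)$. Since $1-\Pi$ has rank one, $\|f_b-\Pi f_b\Pi\|_{L^2}\le2\|f_b\|_{\rm op}$. Replacing $W$ by $W'$ in all blocks therefore costs $O(R\nu^{-1/2})$, and
\[Q\approx\sum_b(\sigma^R_b)^2I_2^{W'}(f_b).\]

\emph{Step 5: conclusion.} Let $w^N=(\sigma^R)^2/\|(\sigma^R)^2\|_{L^2}$, with $w^N=1$ if the norm vanishes. Put $F_N(\nu)=\lambda^{-1/2}\sum_bw_b^NI_2^{W'}(f_b)$. Assumption 2(i), (iii) and the Borel--Cantelli lemma give $\sup_{(0,1]}|w^N-w|\le N^{-\eps}$ almost surely for large $N$.

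Take any sets $\N_N\subset[N,\infty)$ with at most $N^a$ points. The estimates above hold for all $q$, and $Q$ is bounded in every $L^q$. By Markov's inequality, the Borel--Cantelli lemma and \eqref{TQ}, almost surely for large $N$,
\begin{equation}\label{TF}
\max_{\N_N}|T-F_N|\le N^{-\eps}.
\end{equation}
Given $\mathcal H_N$, the $F_N(\nu)$ are double integrals. Almost surely for large $N$, their kernels have operator norm at most $N^{-1/3}$. By \eqref{off} and Lemma \ref{lem:field}(i), their covariances are within $N^{-\eps}$ of those of $Z_w$. Apply (F1) to the two conditional laws and take expectations. The error in \eqref{TF} is absorbed by (F2). Since the sets were arbitrary, this proves (i).

First differences of $g$ with step $h$ have $L^2$ norm $O(h^H)$, so $X$ is almost surely $H/2$-H\"older on $[0,1]$. Between $\nu$ and $\nu'$ in $[n,n+1)$, the variables $Q,P_2,P_4$ thus change by at most a random constant times $\nu^5|\nu-\nu'|^{H/2}$. At the left endpoints of the cells, almost surely for large $N$, $P_2$ and $P_4$ are close to their positive limits and $|Q|\le N^{1/4}$. Now \eqref{TQ} gives (ii) for large $a'$.

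For (iii), let $\N_N$ consist of the cell endpoints in $[N,N+1]$. The event that the conditional variances of $F_N$ on $\N_N$ are at most $2$ and the operator norms at most $N^{-1/3}$ belongs to $\mathcal H_N$, and it occurs for all large $N$. On it, the tail bound in (F1) gives $\P(\max|F_N|>C\sqrt{\log N}\mid\mathcal H_N)\le N^{-2}$ for a large constant $C$. Combine the Borel--Cantelli lemma with \eqref{TF} and (ii).
\end{proof}

A set $\N\subset[N,N^a]$ may have too many points for (i). We then \emph{thin} it, keeping a given net, the two extreme points, and one point from each cell that it meets. The thinned set has polynomial size. By (ii), (i) and (F2), thinning changes the law of $M$ by $o(1)$ in Kolmogorov distance.

\subsection{A comparison lemma}

\begin{lemma}\label{lem:comp}
Let $Y_1,\dots,Y_d$ be jointly standard normal with correlations $r_{ij}$. Assume that $|r_{ij}|\le\bar r<1$ for $i\ne j$, and that $\#\{j:|r_{ij}|>\eta\}\le C_1\eta^{-p}$ for all $i$ and $\eta\in(0,1)$. If all levels $u_i^\pm$ are at least $u$, then
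\[\Big|\P(-u_i^-\le Y_i\le u_i^+\text{ for all }i)-\prod_i\P(-u_i^-\le Y_i\le u_i^+)\Big|\le\Xi(u),\]
where $\Xi$ depends only on $(\bar r,C_1,p)$ and $\Xi(u)\to0$ as $u\to\infty$.
\end{lemma}

\begin{proof}
Let $v_i=\min(u_i^-,u_i^+)$, arranged in increasing order, and $p_i=\bar\Phi(v_i)$. First assume $\sum p_i\le\Lambda$. By Plackett's identity, the derivative of the probability of the box with respect to $r_{ij}$ is bounded by the sum of the bivariate densities at the four corners. Interpolating linearly to the identity matrix bounds the difference by
\[C\sum_{i<j}|r_{ij}|\exp\Big(-\frac{v_i^2+v_j^2}{2(1+|r_{ij}|)}\Big).\]
If $|r_{ij}|\le v_j^{-3}$, the summand is at most $Cv_j^{-3}v_iv_jp_ip_j\le Cp_ip_j/u$. These pairs contribute at most $C\Lambda^2/u$.

For the other pairs use $(v_i^2+v_j^2)/(1+\bar r)\ge v_i^2+\kappa v_j^2$, where $\kappa=(1-\bar r)/2$. For fixed $i$, at most $C_1(n+1)^{3p}$ such indices $j$ have $v_j\in[n,n+1)$. The sum over $j$ is thus at most
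\[Ce^{-v_i^2/2}\sum_{n\ge\lfloor v_i\rfloor}(n+1)^{3p}e^{-\kappa n^2/2}\le Cp_i/u .\]
So the difference is at most $C(\Lambda^2+\Lambda)/u$.

If $\sum p_i>\Lambda$, choose a subset on which the sum lies in $[\Lambda-1,\Lambda]$. Both probabilities are then at most $e^{1-\Lambda}+C(\Lambda^2+\Lambda)/u$. Take $\Lambda=u^{1/4}$.
\end{proof}

By Lemma \ref{lem:field}(iii) and (iv), this lemma applies to $A_w$ on every separated subset of $[\nu_0,\infty)$.

\subsection{Proofs of the theorems}

\begin{proof}[Proof of Theorem \ref{th:univ}]
The first assertion, applied to $X$ and to the fBm, implies the second. We omit the index $m$ and put $\ell=\log d$.

\emph{Step 1: reduction to a fixed $w$.} Attach each point of $\N$ to a nearest point of $\N'$, which is at distance less than one. For a small fixed $\delta>0$, delete the points attached to net points below $d^\delta$. At most $d^\delta$ net points are deleted. By Proposition \ref{prop:red}(iii) and a union bound, the deleted points contribute at most $c_1\sqrt\ell$ to $M$ and to $\widetilde M$, with probability tending to one.

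By Anderson's inequality given $S$, the remaining part of $\widetilde M$ stochastically dominates $c_1\max|\xi_\nu|=(c_1+o_\P(1))\sqrt{2\ell}$. So if the assertion holds for the remaining set, then with probability tending to one the deletion changes neither maximum.

We may thus assume that $N=\lfloor\min\N\rfloor$ is at least a fixed power of $d$. In case (a), the size of $\N$ is polynomial in $N$. In case (b), $\max\N$ is polynomial in $N$, and we thin $\N$. By Proposition \ref{prop:red}(i) and dominated convergence, it remains to show for fixed $w$ that $\Kol(M_w(\N),\widetilde M(\N'))\to0$. We build both variables from the same process $S$.

\emph{Step 2: case (a).} Here $\N'=\N$. Let $\bar S=\max_\N|S(\log\nu)|$, fix $u$, and condition on $S$. For $x\ge c_0\bar S+c_1u$, Lemma \ref{lem:comp} applies with levels $(x\mp c_0S(\log\nu))/c_1$. So the conditional distribution functions of $M_w$ and $\widetilde M$ at $x$ differ by at most $\Xi(u)$. For smaller $x$, both are bounded by their values at $c_0\bar S+c_1u$. Hence
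\[\Kol(M_w,\widetilde M)\le\Xi(u)+\P(\widetilde M-c_0\bar S\le c_1u).\]
It suffices to prove that $\widetilde M-c_0\bar S\to\infty$ in probability.

Let $n$ be the number of intervals $[i,i+1)$, $i\in\Z$, that meet $\log\N$. Along subsequences we may assume that $n$ is bounded or tends to infinity. In the first case $\bar S=O_\P(1)$, while $\widetilde M\to\infty$.

In the second case, chaining and a union bound give $\bar S\le(1+o_\P(1))\sqrt{2\log n}$. For each integer $h$, at least $n/(h+1)$ points of $\log\N$ are at mutual distance at least $h$. At these points the variables $c_0S+c_1\xi$ are standard normal, with correlations at most $\sup_{t\ge h}|r(t)|$. Slepian's inequality and \eqref{S}, with $h$ arbitrarily large, give $\widetilde M\ge(1-o_\P(1))\sqrt{2\log n}$. The claim follows because $c_0<1$.

\emph{Step 3: case (b).} Now $\log\N$ lies in an interval of length $O(\ell)$. Condition on a path of $S$ satisfying \eqref{goodS}, and define $x_0$ by
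\[\sum_{\nu\in\N'}\bar\Phi(u_\nu)=1,\qquad u_\nu=\frac{x_0-c_0|S(\log\nu)|}{c_1}.\]
The $u_\nu$ differ by $O(\sqrt{\log\ell})$ and lie on both sides of $\bar\Phi^{-1}(1/d)$. So $u_\nu\sim\sqrt{2\ell}$ uniformly. Let $h=\ell^{-1/3}$, and recall that $\bar\Phi(u+h)\le e^{-uh}\bar\Phi(u)$. It follows that $\sum\bar\Phi(u_\nu-h)\to\infty$. Thus $\widetilde M>x_0-h$ with probability tending to one. By Lemma \ref{lem:comp} on $\N'$, the same holds for $M_w$.

For the upper bound we use
\[\P\Big(\sup_{|\nu'-\nu|\le1}|A_w(\nu')|>u\Big)\le Cu^C\bar\Phi(u),\qquad u\ge2 .\]
To see this, use Lemma \ref{lem:field}(ii) to cut the interval into $Cu^C$ pieces on which increments have standard deviation at most $u^{-3}$. By chaining, the oscillation on a piece exceeds $1/u$ with probability at most $Ce^{-u^2}$. Finally, $\bar\Phi(u-1/u)\le C\bar\Phi(u)$.

Since $N$ is at least a power of $d$, $S(\log\nu)$ varies by at most $1/\ell$ between a net point and the points attached to it. Therefore
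\[\P(M_w>x_0+h\mid S)\le C\ell^C\sum_{\N'}\bar\Phi(u_\nu+h/2)\le C\ell^Ce^{-h\sqrt\ell/2}\to0 .\]
The same bound holds for $\widetilde M$. Hence $\P(|M_w-\widetilde M|>2h)\to0$.

It remains to show that $\widetilde M$ does not concentrate at scale $h$. Round each $\log\nu$ to a grid of mesh $\ell^{-2/H}$. By \eqref{goodS} this changes $\widetilde M$ by at most $1/\ell$. Given $(\xi_\nu)$, the result is a maximum of at most $\ell^C$ Gaussian variables of variance $c_0^2$. By (F2), an interval of length $O(h)$ has probability $O(h\sqrt{\log\ell})\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:band}]
Let $d$ be the size of a net. By passing to subsequences, it is enough to treat three cases.

\emph{Case 1: $d\to\infty$.} The band is covered by $d$ open intervals of length two. Let $k_0=\lfloor\sqrt m\rfloor$. The steps $k\le k_0$ give separated frequencies. So the band contains at most $2d$ of them, and their ratios are at most $2d$. The steps $k\ge k_0$ give frequencies with gaps at most two. These span a length of at most $4d$, so their ratios are at most $1+4d$. Hence $k^+/k^-\le10d^2$, and Theorem \ref{th:univ}(b) applies.

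\emph{Case 2: $d$ is bounded and $D_m\to\infty$.} The largest gap, $m/(k^-(k^-+1))$, tends to infinity. So does each fixed one of the following gaps. Hence $k^+-k^-$ is bounded and $m/(k^+)^2\to\infty$. For $\nu=m/k$ and $\nu'=m/k'$, the number $j\nu-l\nu'=m(jk'-lk)/(kk')$ is either zero or at least $m/(k^+)^2$ in modulus. Thus $\omega(j\nu-l\nu')=\1_{\{jk'=lk\}}+o(1)$ for every $w$. By \eqref{cov} and Lemma \ref{lem:field}(i), the covariance matrices of $Z_w$ and $Z_1$ differ by $o(1)$. Their dimension is bounded, so Proposition \ref{prop:red}(i) gives validity.

\emph{Case 3: $D_m\to D<\infty$.} Thin the band and subtract its least element $\nu_m$. Along a subsequence the resulting sets converge in the Hausdorff metric to a compact set $E$ with $\{0,D\}\subset E\subset[0,D]$. Take $\nu=\nu_m+y$ and $\nu'=\nu_m+y'$ in \eqref{cov}. The terms with $j\ne l$ vanish in the limit, and $\beta_{jj}\to\|\psi_j\|^2$. Lemma \ref{lem:field}(ii) gives tightness. So $Z_w(\nu_m+\cdot)$ converges in law in $C[0,D+1]$ to a stationary Gaussian process $Y_w$ with correlation
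\begin{equation}\label{narrow}
\varrho_w(y)=\sum_j\|\psi_j\|^2\omega(jy)=\int_0^1w(t)^2\chi(yt)\,dt .
\end{equation}
By Proposition \ref{prop:red}(i), $M$ and $M^*$ converge in law to $\max_E|Y_w|$ and $\max_E|Y_1|$. If $D=0$, both limits are the modulus of a standard normal variable. This completes the proof of (i).

Let $D>0$. For fixed $w$, the variable $\max_E|Y_w|$ is the norm of a nonzero centered Gaussian element of $C(E)$. Its distribution function is therefore continuous and strictly increasing on $(0,\infty)$. So the bootstrap critical values converge to some $q>0$. Since $c_1>0$, we have $0\le\varrho_1(D)<1$, and hence $2\bar\Phi(q)<\P(\max_E|Y_1|>q)=\tau$. By \eqref{chi},
\[\E|Y_w(y)-Y_w(y')|^2\le C|y-y'|^{2H}\int_0^1w(t)^2t^{2H}dt .\]
Choose smooth positive deterministic $\sigma$ so that $w^2dt$ approaches the point mass at zero. By chaining, $\P(\max_E|Y_w|>q)$ approaches $2\bar\Phi(q)<\tau$.

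Finally let $k^+=k^-+1$, so that $E=\{0,D\}$. The function $t\mapsto\chi(Dt)$ equals one at zero and has mean $\varrho_1(D)<1$, so it is not constant. Concentrating $w^2dt$ near a point where it is smallest gives $0\le\varrho_w(D)<\varrho_1(D)$. By Plackett's identity, the standard bivariate normal probability of $[-q,q]^2$ is strictly increasing in the correlation on $[0,1)$. So the limiting size exceeds $\tau$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:gumbel}]
We may take $\delta$ as small as we please. Put $\ell=\log m$. By Case 1 above, $M$ can be replaced in law by $\widetilde M(\N')$ for a net $\N'$. Call a frequency central if $|\log\nu-\ell/2|\le\delta\ell/2$. There are $O(m^{(1-\delta)/2})$ noncentral net points. By \eqref{goodS}, they contribute at most
\begin{equation}\label{noncentral}
c_1\sqrt{(1-\delta)\ell}+O_\P(\sqrt{\log\ell}).
\end{equation}

Cut the central range of $\log\nu$ into windows of equal length $\eta\in[\frac12\ell^{-2/H},\ell^{-2/H}]$. In the window at $\ell/2+t$, the frequencies fill an interval of length of order $\eta\sqrt m\,e^t$, with gaps of order $e^{2t}$. The number $n$ of net points there is thus of order $\eta\sqrt m\,e^{-|t|}$, and
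\[\sqrt{2\log n}=\sqrt{\ell-2|t|}+O(\ell^{-1/2}\log\ell).\]
The maxima of $\xi_\nu$ and of $-\xi_\nu$ over the window are both within $\ell^{-1/3}$ of $\sqrt{2\log n}$, except with probability $\exp(-\ell^{1/6}/C)$. A union bound over the windows and \eqref{goodS} give
\begin{equation}\label{tent}
\widetilde M=\max_{|t|\le\delta\ell/2}\big\{c_0|S(\ell/2+t)|+c_1\sqrt{\ell-2|t|}\big\}+O_\P(\ell^{-1/3}).
\end{equation}
This proves the first part of (i). The noncentral frequencies have nets of size of order $m^{(1-\delta)/2}$, so Theorem \ref{th:univ}(b) applies to them as well. Their largest statistic is bounded by \eqref{noncentral}. Hence $m/\hat k_m$ is central with probability tending to one, which proves the second part.

For (ii), let $u=u_m$ and $t_m=c_0\sqrt\ell/(c_1u)$. Then $u\sim\sqrt{\log\ell}$ and $t_m\sqrt\mu\,e^{-u^2/2}/\pi\to\frac12$. The error in \eqref{tent} is $o_\P(1/u)$. By stationarity, we need the limiting probability that
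\[|S(t_my)|\le u+\frac zu+\frac{c_1}{c_0}\Big(\sqrt\ell-\sqrt{\ell-2t_m|y|}\Big)\qquad\text{for all }|y|\le\frac{\delta\ell}{2t_m}.\]
The right side is at least $u+(z+|y|)/u$, with equality up to $o(1/u)$ for bounded $y$. By (F3), for a compact interval $I$ and fixed $x$,
\begin{equation}\label{piece}
\P\Big(\sup_{y\in I}|S(t_my)|\le u+x/u\Big)\to\exp(-\tfrac12|I|e^{-x}).
\end{equation}
The complementary probability is at most $C(|I|+1/t_m)e^{-x}$, uniformly in $x\ge z$. So the range $|y|>Y$ affects the probability by $O(e^{-Y})$, and finitely many short gaps affect it arbitrarily little.

The events in \eqref{piece} are asymptotically independent for disjoint compact intervals. Indeed, on $t_mI$ restrict the moving average defining $S$ to the noise within distance $\sqrt{t_m}$ of $t_mI$. The restricted processes are independent for large $m$. The error has variance $O(e^{-\sqrt{t_m}})$, and its increments have smaller variance than those of $S$. By chaining, its supremum is $o_\P(1/u)$.

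Approximating $|y|$ from above and below by step functions, we obtain the limit
\[\exp\Big(-\frac12\int_\R e^{-z-|y|}dy\Big)=e^{-e^{-z}}.\qedhere\]
\end{proof}

\end{document}
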